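# The exact cost of using ranks in tail index regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the slope $b$ of a conditional tail index $\gamma(x)=\exp(a+b^\top x)$ can be estimated from the covariates and the ranks of the responses alone. We assume a continuous positive covariate density on a convex body, a Lipschitz scale function, and a known second order bound with exponent $s$. For prescribed probabilities of overestimation and underestimation, we find the local asymptotic minimax margin of error for $\xi^\top b$, including its constant. One rank estimator attains it over the whole model.

The margin is of order $n^{-s/(2s+1)}(|\xi|+|\xi^\top b|\log n)$, against $n^{-s/(2s+1)}|\xi|$ when the responses are observed. If $\xi^\top b\neq0$ and the scale is a function of $b^\top x$, the leading constant depends neither on the design nor on the dimension. For a zero coefficient and under a reflection symmetry, ranks lose nothing.

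**Keywords:** Heavy-tailed distribution; Covariates; Log-rank statistic; Sharp minimax bound.

**AMS Subject Classifications:** 62G32, 62C20, 62G20.

## 1 Introduction

The tail index of a heavy-tailed distribution is usually estimated by weighting the largest log-spacings (Hill, 1975; Csörgő *et al.*, 1985). With second order parameter $\rho=-s$, the best rate is $n^{-s/(2s+1)}$ (Hall and Welsh, 1984), and Drees (2001) obtained sharp risk bounds. Covariates can be handled through a log-linear model (Beirlant and Goegebeur, 2003; Wang and Tsai, 2009) or by smoothing, as in Gardes *et al.* (2012).

Our question comes from Theorem 1 of the last paper. It contains a bias term $b_{1,n}(x)$, which its authors remove by a normalization. This term is random, and it depends on the responses only through their order. Let $H_i$ be the covariate kernel weight of the $i$th largest response in the window. For the Hill weights ($\Phi\equiv1$ in their notation) and $k$ order statistics, the term can be rewritten as

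$$
b_{1,n}(x)=-\frac{1}{H_1+\dots+H_k}\sum_{i=1}^k\Big(H_i-\frac{H_1+\dots+H_i}{i}\Big).\tag{1}
$$

The sum is a log-rank statistic. How much of the covariate effect on the tail index can such statistics recover, and which weights should they use?

We answer both questions in the log-linear model. A suitably weighted log-rank statistic gives an estimator that is asymptotically optimal among all rank estimators. Compared with the full data, it loses a factor of order $\log n$ on every non-zero coefficient, and only a bounded factor on a zero coefficient.

The closest classical results concern exact Pareto responses. Their logarithms follow the model of Cox (1972), in which ranks cost only a constant factor (Efron, 1977; Oakes, 1977). In extreme value theory, Kinsvater and Fried (2017) considered rank procedures for conditional tails, and Yang (2026) tests constancy of the index through independence of exceedances and covariates. The preprint arXiv:2510.01535 points out that the covariates of the exceedances over a common threshold become degenerate. The same mechanism produces our logarithm. Covariate-dependent thresholds remove the loss when the responses are observed, but we show that no rank procedure can remove it. We know of no earlier sharp bound for this problem.

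Several general ideas are borrowed. The error criterion is that of Huber (1968). The use of a modulus of continuity follows Donoho (1994) and Drees (2001), and soft-thresholded weights go back to Sacks and Ylvisaker (1978).

Section 2 constructs the estimator and Section 3 states its optimality. Section 4 evaluates the cost of ranks. Section 5 contains the proofs.

## 2 A class of rank estimators

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ lies in a compact convex set $E\subset\mathbb R^p$ with non-empty interior. Let $q(\alpha,x)$ be the conditional upper $\alpha$-quantile of $Y$. We suppose that $\gamma(x)=\exp(a+b^\top x)$ and, for $t>0$,

$$
\log q(e^{-t},x)=\log c(x)+\gamma(x)\Big(t-\int_t^\infty d(y,x)\,dy\Big),\qquad |d(t,x)|\le\min(1/2,Ce^{-st}).\tag{2}
$$

The constants $s,C>0$ are known. This is the normalized representation used by Gardes *et al.* (2012), with $\Delta(v,x)=\gamma(x)d(\log v,x)$.

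Fix $\xi\in\mathbb R^p\setminus\{0\}$ and $\varepsilon\in(0,1/2)$, and let $z$ be the upper $\varepsilon$-quantile of $\mathcal N(0,1)$. Put

$$
U_i=\log Y_i,\qquad\kappa=\frac{s}{2s+1},\qquad\delta=n^{-\kappa},\qquad L=\log n,\qquad h=e^{-\sqrt L},
$$

and write $[y]_B=\operatorname{sign}(y)(|y|-B)_+$. The first $n_1=\lceil n/L\rceil$ observations form the *auxiliary sample*. The other $n_2=n-n_1$ form the *main sample*.

**Selection of the extremes.** Partition $E$ into the Voronoi cells $E_j$ of a maximal $h$-separated set $\{x_j\}\subset E$. These cells have diameter at most $2h$ and volume of order $h^p$.

For $l\ge0$, let $u_l$ be the $\lceil n_1e^{-lh}\rceil$th largest auxiliary $U_i$. Among the auxiliary observations with $X_i\in E_j$, let $\widehat S_{lj}$ be the proportion with $U_i>u_l$. The box $(u_l,u_{l+1}]\times E_j$ is *retained* if

$$
h\delta^{1/s}\le\widehat S_{lj}\le(\delta L^2)^{1/s}.
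$$

Sums over $l$ and $j$ always run over retained boxes. Set $\widehat B_{lj}=C\widehat S_{lj}^{\,s}$, and let $\widehat\mu_{lj}$ be $n_2/n_1$ times the number of auxiliary points $(U_i,X_i)$ in the box.

**Weights.** Solve the convex program

$$
\widehat r=\max_{v,(\psi_l)}\Big\{\xi^\top v:\ \sum_{l,j}\widehat\mu_{lj}\,[v^\top x_j-\psi_l]_{\widehat B_{lj}}^2\le z^2\Big\}.\tag{3}
$$

One may take each $\psi_l$ in the interval $v^\top E$. At such a solution, put

$$
w_{lj}=[v^\top x_j-\psi_l]_{\widehat B_{lj}},\qquad\nu=\frac1{\widehat r}\Big(z^2+\sum_{l,j}\widehat\mu_{lj}|w_{lj}|\widehat B_{lj}\Big).
$$

Let $w(u,x)$ be the step function equal to $w_{lj}$ on the box $(l,j)$.

**Log-rank statistics.** For $i$ in the main sample, let $R_i(u)$ be the indicator that $U_i\ge u$ and that $(u,X_i)$ lies in a retained box. For $\beta\in\mathbb R^p$ and a function $g$, define

$$
\pi_i(u,\beta)=\frac{R_i(u)e^{-\beta^\top X_i}}{\sum_kR_k(u)e^{-\beta^\top X_k}},\qquad\bar g(u,\beta)=\sum_i\pi_i(u,\beta)g(u,X_i),
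$$

$$
T(g,\beta)=\sum_{i:R_i(U_i)=1}\{g(U_i,X_i)-\bar g(U_i,\beta)\}.
$$

The sum in (1) has this form with $\beta=0$. Let $\widetilde b$ maximize the partial likelihood $\prod_{i:R_i(U_i)=1}\pi_i(U_i,\beta)$. Our estimator of $\xi^\top b$ is

$$
\widehat b_\xi=\xi^\top\widetilde b-T(w,\widetilde b)/\nu.\tag{4}
$$

If any step is undefined, set $\widehat b_\xi=\widehat r=0$. Both $\widehat b_\xi$ and $\widehat r$ are *rank estimators*, that is, functions of the covariates and of the ranks of the responses.

## 3 Main results

We work under the following assumptions.

**(A.1)** $X$ has a fixed density $f$, continuous and positive on $E$.

**(A.2)** Model (2) holds with a measurable function $d$.

**(A.3)** The quantities $|a|$, $|b|$, $\sup|\log c|$ and the Lipschitz constant of $\log c$ are at most a fixed constant $A$.

Let $\mathcal P$ be the set of such laws, and write $\vartheta=(a,b,c)$. On $\mathbb R\times E$, define

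$$
S_0(u,x)=\Big(\frac{e^u}{c(x)}\Big)^{-1/\gamma(x)},\qquad B=CS_0^s,\qquad\mu(du,dx)=\frac{nS_0(u,x)f(x)}{\gamma(x)}\,du\,dx.
$$

These are the Pareto approximation of the survival function of $U=\log Y$, the corresponding bias bound, and the corresponding intensity of the sample. Put

$$
D(v)=\inf_\psi\big\|[v^\top x-\psi(u)]_{B(u,x)}\big\|_{L^2(\mu)},\qquad r_n(\vartheta)=\max\{\xi^\top v:\ D(v)\le z\},\tag{5}
$$

where the infimum is over Borel functions $\psi$.

**Theorem 1.** *Under* **(A.1)**–**(A.3)**,

$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \max\Big\{P\big(\widehat b_\xi>\xi^\top b+\widehat r\big),\ P\big(\widehat b_\xi<\xi^\top b-\widehat r\big)\Big\}\le\varepsilon,
$$

*and $\widehat r/r_n(\vartheta)\to1$ in probability, uniformly on $\mathcal P$.*

No rank estimator can reduce this margin by a constant factor, even locally.

**Theorem 2.** *Assume* **(A.1)**, *let $\vartheta$ satisfy* **(A.3)** *with strict inequalities, and let $0<\omega<1$. There are laws $P_n^\pm\in\mathcal P$, with parameters $\vartheta_n^\pm=(a_n^\pm,b_n^\pm,c_n^\pm)$ converging uniformly to $\vartheta$ and $r_n(\vartheta_n^\pm)\sim r_n(\vartheta)$, such that every sequence of rank estimators $Z_n$ satisfies*

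$$
\liminf_{n\to\infty}\ \max\Big\{P_n^-\big(Z_n>\xi^\top b_n^-+\omega r_n(\vartheta)\big),\ P_n^+\big(Z_n<\xi^\top b_n^+-\omega r_n(\vartheta)\big)\Big\}>\varepsilon.
$$

The proof gives the same bound for arbitrary estimators when the responses are recorded after an unknown increasing transformation.

To measure the loss we need a full-data benchmark, in the spirit of Drees (2001). Define $D_0$ and $r_n^0$ as in (5), but with $\psi$ constant. The substitution $\alpha=S_0(u,x)$ gives

$$
r_n^0=\Big(\frac{z^2C^{1/s}}{nV_s\mathfrak m}\Big)^\kappa,\qquad V_s=\int_0^1(1-\alpha^s)^2d\alpha,\qquad\mathfrak m=\min_{\xi^\top v=1,\ \psi\in\mathbb R}\mathbb E|v^\top X-\psi|^{1/\kappa}.
$$

**Proposition 1.** *If estimators may use the values of the responses, Theorem 2 holds with $r_n^0$ in place of $r_n$. So does Theorem 1, for a modification of (4).*

Passing from values to ranks therefore amounts to letting $\psi$ depend on the level $u$.

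## 4 Particular cases

Define

$$
J_s=\min_{\tau\in\mathbb R}\int_0^\infty\big(|\log(1/\alpha)-\tau|-\alpha^s\big)_+^2\,d\alpha\in(0,\infty).
$$

**Theorem 3.** *Assume* **(A.1)**–**(A.3)**.

*i) Uniformly in $\vartheta$,*

$$
r_n(\vartheta)\asymp n^{-\kappa}\big(|\xi|+|\xi^\top b|\log n\big).
$$

*ii) Fix $\vartheta$ with $\xi^\top b\ne0$. If $c(x)$ depends on $x$ only through $b^\top x$, which is automatic when $p=1$, then*

$$
r_n(\vartheta)\sim|\xi^\top b|\ \frac{\log n}{2s+1}\Big(\frac{z^2C^{1/s}}{nJ_s}\Big)^\kappa.
$$

*For any other $c$, the right-hand side is an asymptotic upper bound.*

*iii) Suppose that $\xi=(1,0,\dots,0)^\top$ and $\xi^\top b=0$. If $E$, $f$ and $c$ are invariant under a change of sign of the first coordinate, then $r_n(\vartheta)=r_n^0$.*

In case ii), all non-zero coefficients have the same asymptotic relative margin, whatever the design. Spreading out the covariates reduces $r_n^0$, but it has no first order effect on $r_n$. The loss sets in slowly: for $s=1$ and $X$ uniform on $[0,1]$, one has $J_1\approx0.59$, and $r_n/r_n^0$ is asymptotically about $0.09\,|b|\log n$.

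Significance tests lose no logarithm. By Theorem 1 and part i), the test that rejects $\xi^\top b=0$ when $|\widehat b_\xi|>\widehat r$ has asymptotic level at most $2\varepsilon$. Its asymptotic power is at least $1-\varepsilon$ once $|\xi^\top b|$ exceeds a large enough multiple of $n^{-\kappa}$.

The weights found in the proof are related to those of Gardes *et al.* (2012). In case iii), they are proportional, for each $x$, to $(1-\alpha^s)_+$, where $\alpha$ is a rescaled exceedance probability. This is their function $\Phi_\theta$ with $\theta=s$, used with a sample fraction proportional to $|\xi^\top x|^{1/s}$. In case ii), they are asymptotically proportional to

$$
[\log(1/\alpha)-\tau]_{\alpha^s},
$$

where $\tau$ attains $J_s$. This is a shifted and soft-thresholded version of their function $\Psi_0$.

We do not treat adaptation to unknown $(s,C)$. The choices of $h$ and $n_1$ are made for the proofs and are not tuned for finite samples.

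## 5 Proofs

### 5.1 Preliminary results

The notation $\widetilde O$ hides fixed powers of $L$. Note that $\widetilde O(h)=o(1)$, $h=n^{-o(1)}$ and $n\delta^{1/s}=\delta^{-2}$. Unless $\vartheta$ is declared fixed, all bounds are uniform on $\mathcal P$, and $n$ is large.

Let $S$ and $\lambda$ be the conditional survival and hazard functions of $U$. By (2), $\lambda=1/\{\gamma(1+d)\}$ with $d$ evaluated at $t=-\log S$, and $|\log(S/S_0)|\le CS^s/s$ above the lower endpoint. Hence, for $u$ larger than a constant,

$$
S=S_0(1+O(B)),\qquad|\gamma\lambda-1|\le B(1+O(B)),\qquad\lambda\asymp1.\tag{6}
$$

For $u,u'=O(L)$, **(A.3)** gives

$$
|\log S_0(u,x)-\log S_0(u',x')|\lesssim|u-u'|+|x-x'|+L|b^\top(x-x')|.\tag{7}
$$

Also, $\mu\{S_0\le\alpha\}=n\alpha$.

In (5) we may restrict $\psi$ to take values in $v^\top E$, since truncation decreases the integrand. The norm in (5) is jointly convex in $(v,\psi)$. Thus $D$ is finite, convex and even, with $D(0)=0$. For such $\psi$ and $|v|\le\delta L^{3/2}$,

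$$
[v^\top x-\psi(u)]_B\ \text{ is }\widetilde O(\delta)\text{ and vanishes unless }S_0\le\tfrac12(\delta L^2)^{1/s}.\tag{8}
$$

The last region has $\mu$-mass $\widetilde O(\delta^{-2})$.

We use the martingale central limit theorem in the following form (Andersen *et al.*, 1993, Theorem II.5.1). Consider a sum of integrals with respect to the compensated processes $\mathbb 1_{\{U_i\le u\}}$. If the predictable integrands are uniformly $o_{\mathbb P}(1)$ and the total predictable variation tends in probability to a constant $\sigma^2$, then the sum converges in law to $\mathcal N(0,\sigma^2)$.

**Lemma 1.** *i) For all $v,\zeta\in\mathbb R^p$,*

$$
|\zeta^\top v|\lesssim\delta\,(|\zeta|+L|\zeta^\top b|)\,(1+D(v)).
$$

*ii) Let $D'\ge0$ be convex with $D'(0)=0$. Suppose that $D'^2-\chi_nD^2\to0$ uniformly on $|v|\le\delta L^{3/2}$, where $\chi_n\to1$. Then $D'(v)>z$ for $|v|\ge K\delta L$, with $K$ a constant, and $\max\{\xi^\top v:D'(v)\le z\}\sim r_n(\vartheta)$.*

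**Proof** – i) Let $E$ contain the ball of centre $x_0$ and radius $2\varrho$. By homogeneity, assume $|\zeta|+L|\zeta^\top b|=\varrho$. The set

$$
\Omega=\{(u,x):|x-x_0|\le\varrho,\ \delta^{1/s}\le S_0(u,x)\le2\delta^{1/s}\}
$$

has Lebesgue measure of order one. By (7), on both $\Omega$ and $\Omega+(0,\zeta)$ the density of $\mu$ is of order $\delta^{-2}$, and $B=O(\delta)$. For any $\psi$, the function $W=[v^\top x-\psi(u)]_B$ satisfies

$$
|W(u,x)|+|W(u,x+\zeta)|\ge|\zeta^\top v|-O(\delta)\quad\text{on }\Omega.
$$

Taking $L^2(\Omega)$ norms gives $|\zeta^\top v|\lesssim\delta(1+\|W\|_{L^2(\mu)})$, which proves i).

ii) Taking $\zeta=v$ in i) shows that $D\ge2z$ on the sphere $|v|=K\delta L$ for $K$ large. So $D'>z$ on this sphere and, by convexity, outside it. Inside it, $D\le z$ implies $D'\le z+o(1)$, and the same holds with $D$ and $D'$ exchanged. By convexity, multiplying $v$ by a suitable factor $1-o(1)$ maps either constraint set into the other. ■

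The next lemma shows that the retained boxes give an accurate discretization of (5).

**Lemma 2.** *With probability tending to one, the following statements hold uniformly over retained boxes.*

*i) On the box, $B=\widehat B_{lj}(1+O(hL))$. The box contains $\widehat\mu_{lj}(1+O(hL))$ main observations, and $\sum_{l,j}\widehat\mu_{lj}=\widetilde O(\delta^{-2})$.*

*ii) For $u\in(u_l,u_{l+1}]$ and $|\beta-b|\le h$,*

$$
\sum_{i:X_i\in E_j}R_i(u)e^{-a-\beta^\top X_i}=\frac{\widehat\mu_{lj}}{u_{l+1}-u_l}(1+O(hL)).
$$

*iii) Let $\widehat D(v)^2$ be the minimum over $(\psi_l)$ of the sum in (3). Then $\widehat D^2=(n_2/n)D^2+\widetilde O(h)$ on $|v|\le\delta L^{3/2}$.*

**Proof** – Consider the sets $I\times G$, where $I$ is an interval and $G$ is a cell or $E$. With probability tending to one, in both samples, every such set has a count $N$ and an expected count $N_0$ satisfying

$$
|N-N_0|\lesssim(LN_0)^{1/2}+L.
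$$

To see this, apply Bernstein's inequality and a union bound to the intervals whose endpoints are quantiles of order $i/n$ of $U$ given $X\in G$. Any other interval lies between two of these whose expected counts differ by at most two. We work on this event, on which $N=N_0(1+O(h^2))$ whenever $\max(N,N_0)\ge\delta^{-1}$.

For a retained box, $(u_l,\infty)\times E_j$ contains at least $\delta^{-2}n^{-o(1)}$ auxiliary points. Therefore

$$
\widehat S_{lj}=P(U>u_l\mid X\in E_j)(1+O(h^2)),
$$

and $u_l\asymp L$ by (6). The pooled counts above $u_l$ and $u_{l+1}$ are also large, so

$$
P(U>u_{l+1})/P(U>u_l)=e^{-h}(1+O(h^2)).
$$

Since $\lambda\asymp1$, it follows that $u_{l+1}-u_l\asymp h$.

By (6) and (7), throughout the box both $S$ and $S_0$ equal $\widehat S_{lj}(1+O(hL))$, and $\gamma\lambda=1+\widetilde O(\delta)$. The expected count of the box in either sample is thus at least $\delta^{-2}n^{-o(1)}$. Hence, for every $u\in(u_l,u_{l+1}]$,

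$$
\frac{\widehat\mu_{lj}}{u_{l+1}-u_l}=(1+O(hL))\,n_2\int_{E_j}\frac{S_0(u,x)}{\gamma(x)}f(x)\,dx.\tag{9}
$$

Applying the count bound to the main sample gives i) and ii). The bound on $\sum\widehat\mu_{lj}$ holds because retained boxes lie in $\{S_0\le2(\delta L^2)^{1/s}\}$.

For iii), take $(u,x)$ with $2h\delta^{1/s}\le S_0(u,x)\le\frac12(\delta L^2)^{1/s}$. Then $u\asymp L$, and the pooled auxiliary count above $u$ is $o(n_1)$ and at least $\delta^{-2}n^{-o(1)}$. As above, $u$ lies in an interval $(u_l,u_{l+1}]$ of length $O(h)$, and the box containing $(u,x)$ has $\widehat S_{lj}\sim S_0(u,x)$. This box is therefore retained.

The region $\{S_0<2h\delta^{1/s}\}$ has mass $2h\delta^{-2}$. By (8), restricting the squared norm in (5) to retained boxes changes it by $\widetilde O(h)$. On these boxes, replace $x$ by $x_j$, $B$ by $\widehat B_{lj}$, and $(n_2/n)\mu(du,E_j)/du$ by the left side of (9). The total change is again $\widetilde O(h)$, uniformly in $\psi$. After this replacement, an optimal $\psi$ can be taken constant on each $(u_l,u_{l+1}]$, which proves iii). ■

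### 5.2 Proofs of the main results

**Proof of Theorem 1** – It suffices to argue along an arbitrary sequence of laws in $\mathcal P$. The estimates below hold on the event of Lemma 2.

*The weights.* By Lemmas 1 ii) and 2 iii), program (3) has a solution, $\widehat r\sim r_n(\vartheta)$, and $\max|w_{lj}|=O(\delta L)$. The constraint in (3) is convex, continuously differentiable and strictly feasible. The Lagrange conditions give

$$
\sum_j\widehat\mu_{lj}w_{lj}=0\ \text{ for each }l,\qquad\sum_{l,j}\widehat\mu_{lj}w_{lj}^2=z^2,\qquad\sum_{l,j}\widehat\mu_{lj}w_{lj}x_j=\nu\xi.\tag{10}
$$

To identify the last multiplier as $\nu$, take the inner product with the optimal $v$, and use the first identity together with $y[y]_B=[y]_B^2+B|[y]_B|$. By (10) and Lemma 2 ii), $\bar w(u,\beta)=\widetilde O(h\delta)$ for $|\beta-b|\le h$.

*A martingale decomposition.* Use the filtration that knows the auxiliary sample and all covariates from the start, and reveals the main responses in increasing order. The processes $R_i$ are predictable. Let $M_i$ be the compensated process of $\mathbb 1_{\{U_i\le u\}}$, and set $g_i(u)=R_i(u)\{g(u,X_i)-\bar g(u,b)\}$. Since $\sum_ig_i(u)/\gamma(X_i)=0$,

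$$
T(g,b)=\sum_i\int g_i\,dM_i+\sum_i\int g_i(u)\Big(\lambda(u,X_i)-\frac1{\gamma(X_i)}\Big)du.\tag{11}
$$

Differentiation also gives

$$
\nabla_\beta T(g,\beta)=\sum_{i:R_i(U_i)=1}\operatorname{Cov}_{\pi(U_i,\beta)}\big(g(U_i,X),X\big).\tag{12}
$$

*The initial estimator.* The log partial likelihood is concave, with gradient $-T(g,\beta)$ for $g(u,x)=x$. For this $g$, Lemma 2 and (6) show that the martingale in (11) has predictable variation $\widetilde O(\delta^{-2})$ and that the second term is $\widetilde O(\delta^{-1})$. By Lenglart's inequality, the gradient at $b$ is $\widetilde O_{\mathbb P}(\delta^{-1})$.

For $|\beta-b|\le h$, Lemma 2 and (12) show that minus the Hessian is the quadratic form

$$
v\mapsto\min_{(\psi_l)}\sum_{l,j}\widehat\mu_{lj}(v^\top x_j-\psi_l)^2+\widetilde O(h\delta^{-2})|v|^2.
$$

Its first term is at least $\widehat D(v)^2$, which exceeds $z^2$ when $|v|=K\delta L$. The smallest eigenvalue is therefore at least of order $(\delta L)^{-2}$. By concavity, $\widetilde b$ exists and is unique with probability tending to one, and $\widetilde b-b=\widetilde O_{\mathbb P}(\delta)$.

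*The correction.* Now take $g=w$. By Lemma 2, (10) and (12),

$$
\nabla_\beta T(w,\beta)=\nu\xi+\widetilde O(h/\delta)\quad\text{for }|\beta-b|\le h.
$$

The mean value theorem and (4) then give

$$
\nu(\widehat b_\xi-\xi^\top b)=-T(w,b)+o_{\mathbb P}(1).
$$

The martingale term $M$ in (11) has integrands $O(\delta L)$ and predictable variation $z^2+\widetilde O(h)$. It converges in law to $\mathcal N(0,z^2)$. By (6) and Lemma 2, the absolute value of the second term in (11) is at most

$$
\sum_{l,j}\widehat\mu_{lj}|w_{lj}|\widehat B_{lj}+\widetilde O(h)=\nu\widehat r-z^2+o(1).
$$

Consequently, for either sign,

$$
P\big(\pm(\widehat b_\xi-\xi^\top b)>\widehat r\big)\le P\big(\mp M+o_{\mathbb P}(1)>z^2\big)+o(1)\to\varepsilon.\qquad■
$$

**Proof of Theorem 2** – Fix $\omega'\in(\omega,1)$. Let $v^*$ attain $r_n(\vartheta)$. Then $D(v^*)=z$, and $|v^*|=O(\delta L)$ by Lemma 1. Choose $\psi^*$ with values in $v^{*\top}E$ such that $W^*=[v^{*\top}x-\psi^*(u)]_B$ has norm $z+o(1)$. Put

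$$
v=\omega'v^*,\qquad\psi=\omega'\psi^*,\qquad B'=\omega'(B-Cn^{-2s})_+,
$$

$$
W=[v^\top x-\psi(u)]_{B'},\qquad k=v^\top x-\psi(u)-W.
$$

Then $\psi$, $W$ and $k$ are $O(\delta L)$, and $|k|\le B'$. The difference $W-\omega'W^*$ is $O(n^{-2s})$ and is supported on a set of mass $\widetilde O(\delta^{-2})$. Hence $\|W\|_{L^2(\mu)}\to\sigma:=\omega'z$.

*The two laws.* Under $Q^\pm$, let $X$ have density $f$. Given $X=x$, let $U'$ have lower endpoint $\log c(x)$ and hazard $\lambda^\pm=e^{\mp W}/\gamma$. Define

$$
G^\pm(u)=\int_0^ue^{\pm\psi(y)}dy,
$$

and let $P_n^\pm$ be the law of $(X,\exp G^\pm(U'))$. Since $G^\pm$ is increasing, a rank estimator has the same law under $P_n^\pm$ as under $Q^\pm$.

*Membership in $\mathcal P$.* The hazard of $G^\pm(U')$ at $G^\pm(u)$ is

$$
e^{\mp W\mp\psi}/\gamma=e^{\pm k}/(\gamma e^{\pm v^\top x}).
$$

This corresponds to $a_n^\pm=a$, $b_n^\pm=b\pm v$ and $d=e^{\mp k}-1$.

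The function $k$ vanishes where $S_0\le n^{-2}$. Where $n^{-2}<S_0\le1$, the survival function of $U'$ is $S_0(1+\widetilde O(\delta))$. Since $|d|\le(1+o(1))\omega'CS_0^s$ and $d=o(1)$, the bound in (2) holds.

Letting $t\to0$ in (2) and changing variables gives

$$
\log c_n^\pm(x)=G^\pm(\log c(x))+\int_{\log c(x)}^\infty e^{\pm\psi(u)}\big(1-e^{\pm k(u,x)}\big)du.\tag{13}
$$

The integrand is $\widetilde O(\delta)$ and vanishes beyond a constant multiple of $L$. The function $k$ is the truncation of $v^\top x-\psi(u)$ to $[-B',B']$, so it is unchanged if $B'$ is capped at a large multiple of $\delta L$. By (7), its Lipschitz constant in $x$ is therefore $\widetilde O(\delta)$. It follows that $\log c_n^\pm-\log c$ has supremum norm and Lipschitz constant $\widetilde O(\delta)$. Thus $P_n^\pm\in\mathcal P$ and $\vartheta_n^\pm\to\vartheta$.

*The margins.* Replacing $\vartheta$ by $\vartheta_n^\pm$ changes $B$ and the density of $\mu$ by factors $1+\widetilde O(\delta)$ on $\{n^{-2}\le S_0\le1\}$. The region $\{S_0<n^{-2}\}$ has mass $O(1/n)$ for both measures. By (8), $D^2$ changes by $o(1)$ on $|v|\le\delta L^{3/2}$. Lemma 1 ii) gives $r_n(\vartheta_n^\pm)\sim r_n(\vartheta)$.

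*The testing bound.* For $n$ observations, the log likelihood ratio of $Q^-$ to $Q^+$ is

$$
\Lambda=\sum_i\int2W\,dM_i-\sum_i\int^{U_i'}(e^{2W}-1-2W)\lambda^+du,
$$

where the $M_i$ are compensated under $Q^+$. Put $\Gamma=\sum_i\int^{U_i'}W^2\lambda^+du$. Under $Q^+$,

$$
\mathbb E\Gamma=n\mathbb E\,W^2(U',X)\to\sigma^2.
$$

The cumulative hazard remaining after any level, given survival to that level, is standard exponential. Hence $\operatorname{Var}\Gamma\le2\sup W^2\cdot\mathbb E\Gamma\to0$. The martingale central limit theorem now shows that $\Lambda$ converges in law to $\mathcal N(-2\sigma^2,4\sigma^2)$.

The two error probabilities of any test between $Q^+$ and $Q^-$ have sum at least

$$
\mathbb E\min(1,e^\Lambda)\to2P(\mathcal N(0,1)>\sigma)>2\varepsilon.
$$

Apply this to the test $\{Z_n<\xi^\top b\}$. Since $\xi^\top b_n^\pm=\xi^\top b\pm\omega'r_n(\vartheta)$, the theorem follows. ■

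**Proof of Proposition 1** – For the lower bound, repeat the last proof with $D_0\ge D$ and constant $\psi$, and omit the transformation $G^\pm$. The hazard $e^{\mp W}/\gamma$ corresponds to $a_n^\pm=a\mp\psi$, $b_n^\pm=b\pm v$ and $d=e^{\mp k}-1$. Formula (13) holds with $G^\pm$ replaced by the identity and without the factor $e^{\pm\psi}$. So the laws of $(X,e^{U'})$ under $Q^\pm$ belong to $\mathcal P$, and the testing bound applies to all estimators.

For the upper bound, impose a common value of the $\psi_l$ in (3), keep $\widetilde b$, and replace $\bar w(u,\beta)$ by

$$
\bar w(\beta)=\frac{\sum_i\int R_i(u)e^{-\beta^\top X_i}w(u,X_i)\,du}{\sum_i\int R_i(u)e^{-\beta^\top X_i}\,du}.
$$

Lemmas 1 and 2 iii) hold for $D_0$ with the same proofs. The first identity in (10) now holds after summation over $l$, which still gives $\bar w(\beta)=\widetilde O(h\delta)$.

Identity (11) remains valid pathwise, because $\sum_i\int g_i(u)/\gamma(X_i)\,du=0$. Its first term is the martingale $\sum_i\int R_iw\,dM_i$ minus

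$$
\bar w(b)\sum_i\int R_i\,dM_i=\widetilde O_{\mathbb P}(h).
$$

The covariance in (12) is now pooled over levels, and the gradient is again $\nu\xi+\widetilde O(h/\delta)$. The rest of the proof of Theorem 1 is unchanged. ■

**Proof of Theorem 3** – i) The upper bound is Lemma 1 i). For the lower bound, let $\eta$ be a small constant multiple of $\delta$. Taking $v=\eta\xi/|\xi|$ and $\psi=0$ gives $D(v)^2\lesssim n\eta^{1/\kappa}$, so $r_n\gtrsim\delta|\xi|$.

Next put $t=s^{-1}\log(1/\eta)\asymp L$. Let $y_*$ be the inverse of $y\mapsto e^{a+y}t$ on $b^\top E$, extended by constants. It is $O(1/L)$-Lipschitz. Take $v=\eta Lb$ and $\psi=\eta Ly_*$. In the coordinates $u=\log c(x)+\gamma(x)(t+m)$,

$$
|v^\top x-\psi(u)|\lesssim\eta(1+|m|),\qquad B=C\eta e^{-sm},\qquad d\mu=n\eta^{1/s}e^{-m}f(x)\,dm\,dx.
$$

Again $D(v)^2\lesssim n\eta^{1/\kappa}$. Since $D$ is even, $r_n\gtrsim\delta L|\xi^\top b|$.

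ii) Here $\vartheta$ is fixed. For $\omega>0$, set

$$
\eta=\omega\Big(\frac{z^2C^{1/s}}{nJ_s}\Big)^\kappa,\qquad t=\frac1s\log\frac C\eta\sim\frac{L}{2s+1},
$$

so that $n\eta^2e^{-t}=\omega^{1/\kappa}z^2/J_s$. We first show that, for any $c$,

$$
\liminf_n\ \inf_{v_0\perp b}D(\eta tb+v_0)^2\ge\omega^{1/\kappa}z^2.\tag{14}
$$

Use the coordinates $y=b^\top x$ and $x_\perp$, and write $f(y,x_\perp)$ for the density in these coordinates. Allowing $\psi$ to depend on $x_\perp$ can only lower the infimum, and it absorbs $v_0^\top x$.

Fix $x_\perp$. Parametrize levels by

$$
u(y_0)=\log c(y_0,x_\perp)+e^{a+y_0}t.
$$

This map is increasing, with derivative $e^{a+y_0}t+O(1)$ almost everywhere. For an interior point $(y_0,x_\perp)$, restrict the integral over $y$ at level $u(y_0)$ to $y=y_0-m/t$ with $|m|\le\bar m$. Uniformly in this range,

$$
S_0\sim e^{-t-m},\qquad B\sim\eta e^{-sm},\qquad\eta ty-\psi=-\eta(m-\tau),
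$$

where $\tau$ does not depend on $m$. The two Jacobians cancel the factor $1/\gamma$ in $\mu$ asymptotically. By Fatou's lemma in $(y_0,x_\perp)$, the left side of (14) is at least

$$
\frac{\omega^{1/\kappa}z^2}{J_s}\ \min_\tau\int_{-\bar m}^{\bar m}(|m-\tau|-e^{-sm})_+^2e^{-m}dm.
$$

These integrals are continuous in $\tau$, tend to infinity with $|\tau|$, and increase with $\bar m$. Their minima therefore increase to $J_s$, which proves (14).

Now let $D(v)\le z$, and write $v=\chi b+v_0$ with $v_0\perp b$. Lemma 1 i) with $\zeta=v_0$ gives $|v_0|=O(\delta)$. For $\omega>1$, inequality (14), convexity and evenness force $|\chi|<\eta t$. Thus $r_n\le\eta t|\xi^\top b|+O(\delta)$. Letting $\omega\downarrow1$ gives the upper bound.

Suppose next that $c(x)=c_0(b^\top x)$. Then $\log c_0$ is Lipschitz, as one sees along a segment joining a minimizer and a maximizer of $b^\top x$ on $E$. Let $\tau$ attain $J_s$. Let $y_*$ be the inverse of

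$$
y\mapsto\log c_0(y)+e^{a+y}(t+\tau)
$$

on $b^\top E$, extended by constants, and take $\psi=\eta ty_*$.

At $u=\log c(x)+\gamma(x)(t+m)$, the quantity $t\{y_*(u)-b^\top x\}$ is $O(|m-\tau|)$, and it tends to $m-\tau$ for interior $x$. Dominated convergence gives

$$
\limsup_nD(\eta tb)^2\le\omega^{1/\kappa}z^2.
$$

For $\omega<1$, this yields $r_n\ge\eta t|\xi^\top b|$ for large $n$. Letting $\omega\uparrow1$ completes ii).

iii) Both $\mu$ and $B$ are invariant under the reflection. Hence $(v,\psi)$ and $((v_1,-v_2,\dots,-v_p),-\psi)$ give the same norm in (5). Their average is $(v_1\xi,0)$, so convexity gives $D(v)\ge D_0(v_1\xi)$. Thus $r_n\le r_n^0$. The reverse inequality follows from $D\le D_0$. ■
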